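# Low-Rank Matrix Reconstruction From Gaussian Measurements: Reaching the Counting Bound and the Cramér–Rao Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the reconstruction of a real $n\times p$ matrix of rank at most $r$ from $m$ standard Gaussian linear measurements in white Gaussian noise of variance $\sigma^2$, with $r$ and $\sigma$ known. Such a matrix has $d=r(n+p-r)$ degrees of freedom. For $d$ above an absolute constant, we give a randomized algorithm that needs only $m\ge(1+d^{-1/200})d$ measurements. For each fixed matrix it succeeds with high probability, whatever the rank, aspect ratio, and singular values. Without noise it converges linearly to the matrix. With noise its squared error is at most $(1+o(1))\sigma^2d/(m-d)$, which is asymptotically the mean of the constrained Cramér–Rao bound (CRB). Its cost, counted in real operations and singular value decompositions, is polynomial in $m$ and in the logarithm of the signal-to-noise ratio or of the inverse accuracy. We also prove that the minimax mean-square error (MSE) over all matrices of rank at most $r$ is asymptotically equal to this bound.**

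***Index Terms*—Constrained Cramér–Rao bound, low-rank matrix reconstruction, message passing, minimax mean-square error, phase transition, singular value shrinkage.**

## I. Introduction

Low-rank matrix reconstruction asks for a matrix $X\in\mathbb R^{n\times p}$ of rank at most $r$, given the measurements
$$y=\mathcal A(X)+w\in\mathbb R^m. \tag{1}$$
Here $\mathcal A$ is linear and $w\sim\mathcal N(0,\sigma^2I_m)$. Two benchmarks come with this model. The first is the counting bound: at least $d=r(n+p-r)$ measurements are necessary. The second is the constrained CRB, derived by Tang and Nehorai [1]. For a standard Gaussian operator its mean is $\sigma^2d/(m-d-1)$.

The results of [1] leave open whether the CRB is a guarantee that an estimator can deliver. For identifiable models with $m<np$, they show that every unbiased estimator has infinite worst-case MSE. In the matrix completion experiments of [1], maximum likelihood approaches the CRB only at high signal-to-noise ratio (SNR), and the matrix LASSO falls short of it there.

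In this paper, we show that for Gaussian measurements one polynomial-time algorithm meets both benchmarks up to factors $1+o(1)$ as $d\to\infty$. The algorithm is given $r$ and $\sigma$. The guarantee holds with high probability for each fixed $X$, at every SNR, and it includes rank-deficient and arbitrarily ill-conditioned matrices. With a safeguard on the failure event, the same estimator determines the asymptotic minimax MSE.

Earlier work falls into three groups. First, exhaustive rank minimization recovers a fixed matrix from $d+1$ noiseless Gaussian measurements [2], but no efficient implementation is known.

Second, the proven guarantees for efficient methods lose a constant factor. Nuclear norm minimization [3] succeeds with about $3d$ measurements [4]. Its threshold is known exactly [5], [6]. For aspect ratio $\beta$, the ratio of this threshold to $d$ tends to $2+2\sqrt\beta/(1+\beta)$ as the rank fraction tends to zero, which is $3$ for square matrices. With noise, convex programs are minimax up to constants [7]. A recent nonconvex guarantee requires $O(d)$ measurements multiplied by the squared condition number [8].

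Third, there is evidence that this loss is avoidable. Iterative methods come close to the counting bound in experiments [9], [10]. On this basis, Romanov and Gavish [10] conjectured that the bound is asymptotically tight. For matrices drawn from known invariant priors, with rank proportional to the dimension, the Bayes error was predicted in [11] and established in [12]. To our knowledge, no polynomial-time algorithm has been proved to reach the counting bound for arbitrary low-rank matrices. Theorem 1 confirms the conjecture of [10] in this sense, with a different algorithm.

Our starting point is a principle from approximate message passing (AMP): a denoiser with worst-case risk $D$ should yield a reconstruction error of $\sigma^2D/(m-D)$ [13], [14]. The state evolution theorem for general Lipschitz denoisers [15] covers a fixed number of iterations and $m$ proportional to $np$. Longer runs have been analyzed for sparse and robust regression [16]. We need every ratio $m/np$ and an unbounded number of iterations. The proof has three ingredients.

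1. We construct a Lipschitz singular value shrinker with risk at most $(1+o(1))d$. Its interaction terms have the form introduced by Stein [17], which also underlies the optimal shrinkers of [18], [19]. We retain only the interactions across a spectral cut.
2. We reduce (1) to denoising by an iteration whose approximation errors do not compound. The analysis uses Gaussian conditioning [20], [21] and orthogonalized queries, as in [22]. Weights estimated from a few reserved measurements replace the Onsager correction of AMP.
3. We restart the iteration on the same data after a randomly shifted rounding. With high probability the rounded estimate equals a matrix that is independent of the data. Saks and Zhou [23] used this device to recycle random bits.

Section II gives the assumptions and the main results. Sections III, IV, and V develop the three ingredients, and Section VI concludes.

## II. Model Assumptions, the Constrained Cramér–Rao Bound, and Main Results

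By transposition we may assume $1\le r\le n\le p$. Put $N=np$ and
$$\mathcal X_r=\{X\in\mathbb R^{n\times p}:\operatorname{rank}X\le r\}.$$
Then $rp\le d\le N\le p^2\le d^2$. We identify matrices with vectors in $\mathbb R^N$, and $\mathcal A$ with an $m\times N$ matrix $A$. The entries of $A$ are independent $\mathcal N(0,1)$ variables, independent of $w$.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the spectral norm. The letter $C$ denotes absolute constants. We set
$$\varepsilon=d^{-1/200},\qquad \Gamma=\exp(\varepsilon^{-2})=\exp(d^{1/100}). \tag{2}$$
In all upper bounds, $d$ exceeds a sufficiently large absolute constant $d_0$. Costs are counted in real arithmetic, with rounding, random sampling, and the singular value decomposition (SVD) as primitive operations.

At a matrix of rank $r$, the constrained CRB [1, Corollary 1] is
$$\sigma^2\operatorname{tr}[(P^TA^TAP)^{-1}],$$
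where the $d$ columns of $P$ form an orthonormal basis of the tangent space. Since $AP$ is standard Gaussian, its mean is $\sigma^2d/(m-d-1)$ for $m\ge d+2$. We compare it with
$$\mathrm{MSE}^*=\inf_{\hat X}\ \sup_{X\in\mathcal X_r}\mathbb E\|\hat X-X\|^2 .$$
The infimum includes biased and randomized estimators, and the expectation includes $A$. The following converse uses standard arguments, which are given in Appendix A.

*Proposition 1:* Let $\sigma>0$. Then $\mathrm{MSE}^*\ge\sigma^2d/(m-d-1)$ if $m\ge d+2$, and $\mathrm{MSE}^*=\infty$ otherwise. If $\sigma=0$ and $m<d$, then for every estimator some $X\in\mathcal X_r$ is recovered with probability zero.

Our main results match this converse.

*Theorem 1:* Let $d\ge d_0$ and $m\ge(1+\varepsilon)d$. The algorithm in Table II takes $(A,y,r,\sigma)$ as input, and each of its rounds has cost polynomial in $m$. For each fixed $X\in\mathcal X_r$, the following holds with probability at least $1-\exp(-d^{1/100})$.

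1. If $\sigma=0$, then for every $j$ the estimate after $j$ rounds satisfies $\|\hat X-X\|\le2^{1-j}\Gamma^2\|X\|$.
2. If $\sigma>0$, the algorithm stops within $4+\log_2(1+\|X\|/\sigma)$ rounds, and
$$\|\hat X-X\|^2\le\Big(1+\frac\varepsilon2\Big)\frac{\sigma^2d}{m-d}. \tag{3}$$

*Theorem 2:* If $d\ge d_0$, $m\ge(1+\varepsilon)d$, and $\sigma>0$, then
$$\frac{\sigma^2d}{m-d-1}\le\mathrm{MSE}^*\le(1+\varepsilon)\frac{\sigma^2d}{m-d}.$$
The upper bound is achieved by the algorithm of Theorem 1, followed by a polynomial-time test and, if the test fails, an exhaustive search. For each $X\in\mathcal X_r$, the test fails with probability at most $\exp(-d^{1/100})$.

We use three standard facts about a standard Gaussian vector or matrix $Z$ [17], [24].

- **(G1)** If $F$ is real-valued and $L$-Lipschitz, then $\operatorname{Var}F(Z)\le L^2$ and $\mathbb P\{F(Z)>\mathbb EF(Z)+Lt\}\le e^{-t^2/2}$.
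- **(G2)** If $Z$ is $k\times l$ with $k\ge l$, its singular values lie within $\sqrt l+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$.
- **(G3)** If $Y=X+Z$ and $\phi$ is weakly differentiable, with $\phi(Y)$ square integrable and $\nabla\phi(Y)$ integrable, then $\mathbb E\langle Z,\phi(Y)\rangle=\mathbb E\operatorname{div}\phi(Y)$.

## III. A Lipschitz Singular Value Shrinker

In this section $Y=X+Z$, where $X\in\mathcal X_r$ and $Z$ is a standard Gaussian $n\times p$ matrix. Write $Y=\sum_is_iu_iv_i^T$ with $s_1\ge\dots\ge s_n$, and put $\lambda_i=s_i^2$.

### A. Construction

Fix $\delta\in[p^{-1/10},1]$ and set
$$\lambda_*=2(n+p-2r),\qquad h=\delta p,\qquad h_1=\delta^8p.$$
Let $\chi$ be a nondecreasing $C^2$ spline that equals $0$ below $\lambda_*+2h$ and $1$ above $\lambda_*+3h$, with $|\chi'|\le C/h$ and $|\chi''|\le C/h^2$. Define
$$q(a,b)=\frac{\chi(a)-\chi(b)}{a-b},\qquad K(a,b)=\frac{a-b}{\max(|a-b|,h_1)}\,q(a,b),$$
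where $q(a,a)=\chi'(a)$. The shrinker is
$$\eta(Y)=\sum_if_is_iu_iv_i^T,\qquad f_i=\chi(\lambda_i)-2\sum_lK(\lambda_i,\lambda_l). \tag{4}$$
When $r=n$ we take $\eta(Y)=Y$ instead. The next result is then immediate, so its proof assumes $r<n$.

*Proposition 2:* The map $\eta$ is $C\delta^{-9}$-Lipschitz, and for every $X\in\mathcal X_r$,
$$\mathbb E\|\eta(X+Z)-X\|^2\le(1+C\delta)d.$$

### B. Risk Analysis

We first study the map $\eta^0$, with coefficients $f_i^0$, obtained from (4) by replacing $K$ with $K^0(a,b)=\operatorname{sign}(a-b)q(a,b)$.

Put $D_i=\sum_{l\ne i}(\lambda_i-\lambda_l)^{-1}$. Where the spectrum is simple, a map $Y\mapsto\sum_i f_i(\lambda)s_iu_iv_i^T$ has divergence [17], [25]
$$\sum_i\big[(p-n+1)f_i+2\lambda_i\partial_if_i+2\lambda_if_iD_i\big], \tag{5}$$
where $\partial_i=\partial/\partial\lambda_i$. The derivatives $\partial_lf_i$ with $l\ne i$ are off the diagonal of the Jacobian and do not contribute.

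The map $\eta^0$ has linear growth and is $C^1$ outside the set of repeated eigenvalues. That set has codimension at least two, so almost every coordinate line misses it. The derivative is bounded by a polynomial in $\|Y\|$ times $1+\sum_{i<l}|\lambda_i-\lambda_l|^{-1}$. This is integrable because the eigenvalue density contains the factor $\prod_{i<l}|\lambda_i-\lambda_l|$. Hence (G3) applies and gives
$$\mathbb E\|\eta^0(Y)-X\|^2=\mathbb EJ(f^0)+4\,\mathbb E\sum_i\lambda_i\partial_if_i^0, \tag{6}$$
where
$$J(f)=\sum_i\big[\lambda_i(1-f_i)^2+2(p-n+1)f_i+4\lambda_if_iD_i\big]-np.$$
The function $J$ is convex in $f$. It can be evaluated exactly at a sharp cut.

*Lemma 1:* Let the $\lambda_i$ be distinct, and split the indices into $\{i\le k\}$ and $\{i>k\}$. Let $E_i$ be the sum of $(\lambda_i-\lambda_l)^{-1}$ over the group that does not contain $i$. Put $f_i^{(k)}=1_{i\le k}-2E_i$. Then
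$$J(f^{(k)})\le R_k:=np-2(n-k)(p-k)+\sum_{i>k}\lambda_i .$$

*Proof:* Let $F_i=D_i-E_i$. Expanding with $f=f^{(k)}$ gives
$$(1-f_i)^2+4f_iD_i=1_{i>k}+4E_i+4F_i1_{i\le k}-4(E_i^2+2E_iF_i).$$
Pairing the terms $(i,l)$ and $(l,i)$ shows that
$$\sum_if_i=k,\qquad\sum_i\lambda_iE_i=k(n-k),\qquad\sum_{i\le k}\lambda_iF_i=\frac{k(k-1)}2.$$
In $\sum_i\lambda_i(E_i^2+2E_iF_i)$, each triple of eigenvalues $a,b,c$ that meets both groups contributes twice
$$\frac a{(a-b)(a-c)}+\frac b{(b-a)(b-c)}+\frac c{(c-a)(c-b)}=0.$$
Only the terms with two distinct indices remain. Collecting them,
$$J(f^{(k)})=R_k-4\sum_{i\le k<l}\frac{\lambda_i+\lambda_l}{(\lambda_i-\lambda_l)^2}.\qquad∎$$

*Lemma 2:* $\mathbb E\|\eta^0(Y)-X\|^2\le(1+C\delta)d$.

*Proof:* Let $[V_0\ V_1]$ be orthogonal, with the row space of $X$ contained in the span of the $r$ columns of $V_0$. Choose, as a function of $YV_0$, a matrix $U_1$ with $n-r$ orthonormal columns and $U_1^TYV_0=0$.

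Since $ZV_1$ is independent of $YV_0$, the matrix $G=U_1^TZV_1$ is standard Gaussian of size $(n-r)\times(p-r)$. Moreover, $Y-U_1GV_1^T=(I-U_1U_1^T)Y$ has rank at most $r$. It follows that
$$\sum_{i>r}\lambda_i\le\|G\|^2,\qquad\lambda_{r+1}\le\|G\|_{\rm op}^2.$$
The first inequality gives $\mathbb ER_r\le d$.

Let $k_*=\#\{i:\lambda_i>\lambda_*+h\}$. We have $(\sqrt{n-r}+\sqrt{p-r})^2\le\lambda_*\le4p$, so the second inequality and (G2) give
$$\mathbb P\{k_*>r\}\le2e^{-\delta^2p/50}. \tag{7}$$
This probability decays faster than any power of $p$.

Draw a cut $\zeta$ with density $\chi'$, and let $k(\zeta)=\#\{i:\lambda_i>\zeta\}$. The cut lies below $\lambda_i$ with probability $\chi(\lambda_i)$. It separates $\lambda_i$ from $\lambda_l$ with probability $|\chi(\lambda_i)-\chi(\lambda_l)|$. Thus $f^0=\mathbb E_\zeta f^{(k(\zeta))}$, and convexity and Lemma 1 yield
$$J(f^0)\le\mathbb E_\zeta R_{k(\zeta)}.$$
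For $k(\zeta)<k\le r$,
$$R_{k-1}-R_k=\lambda_k-2(n+p-2k+1)\le3h.$$
Hence $R_{k(\zeta)}\le R_r+3rh$ when $k(\zeta)\le r$. Otherwise $k_*>r$ and $R_{k(\zeta)}\le R_r+2np$. Since $rh\le\delta d$, (7) gives $\mathbb EJ(f^0)\le(1+C\delta)d$.

It remains to bound the derivative term in (6). For $a,b\ge0$,
$$0\le q\le C/h,\qquad(a+\sqrt{ab})\,|\partial_aq(a,b)|\le Cp/h^2. \tag{8}$$
The first bound follows from that on $\chi'$. The second follows from the bound on $\chi''$ when $a,b\le14p$. In the remaining case, either both arguments exceed $7p$ and $q$ vanishes nearby, or $|a-b|\ge\max(a,b)/2$ and we use $\partial_aq=(\chi'(a)-q)/(a-b)$.

A pair of eigenvalues contributes only if one of them exceeds $\lambda_*+h$. Therefore
$$\sum_i\lambda_i|\partial_if_i^0|\le Ck_*\Big(\frac ph+\frac{np}{h^2}\Big)\le Ck_*\delta^{-2}.$$
By (7), the mean of this quantity is at most $Cr\delta^{-2}\le C\delta d$. ∎

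The next lemma is proved in Appendix B.

*Lemma 3:* The map $\eta$ is $C\delta^{-9}$-Lipschitz, and $\mathbb E\|\eta(Y)-\eta^0(Y)\|^2\le C\delta^2d$.

Proposition 2 follows from Lemmas 2 and 3 by the triangle inequality in $L^2$.

## IV. Reduction of Gaussian Measurements to Denoising

From now on $\delta=\varepsilon^3$, which is admissible because $d\le p^2$. The Lipschitz constant of $\eta$ is then $L\le C\varepsilon^{-27}$.

### A. The Inner Iteration

Given a starting matrix $X_0$, put $x=X-X_0$ and replace $y$ by $y-AX_0$. Define
$$\eta_\tau(z)=\tau\,\eta\big((X_0+z)/\tau\big)-X_0.$$
This map is $L$-Lipschitz. Proposition 2, applied to $X/\tau$, gives for every $\tau>0$
$$\mathbb E\|\eta_\tau(x+\tau Z)-x\|\le(1+C\varepsilon^3)\tau\sqrt d. \tag{9}$$

Let $T=\lceil\varepsilon^{-4}\rceil$. Reserve $T+1$ disjoint batches of $m'=\lfloor md^{-1/4}\rfloor$ measurements, numbered $0,\dots,T$. The main block consists of the remaining $m_0\ge(1-\varepsilon^3)m$ measurements. In Table I and in the proof below, $A$, $y$, and $w$ refer to the main block.

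The iteration builds orthonormal vectors $v_1,v_2,\ldots\in\mathbb R^N$. We write $P_t$ for the projector onto $V_t=\operatorname{span}(v_1,\dots,v_t)$, with $V_0=\{0\}$.

**TABLE I. The procedure INNER$(X_0)$**

For $t=0,\dots,T$:

1. Using batch $t$, compute the least squares estimate $\bar x_t$ of $x$ in $V_t$. Let $\hat e_t$ be the residual sum of squares divided by $m'-t$.
2. If $t=0$, put $b_0=y$ and $\hat c_0=\|b_0\|/\hat e_0$. Otherwise, let $b_t$ be the component of $Av_t$ orthogonal to $b_0,\dots,b_{t-1}$, and put $\hat c_t=-\langle\bar x_t,v_t\rangle\|b_t\|/\hat e_t$.
3. Put $u_t=b_t/\|b_t\|$, $S_t=\sum_{l\le t}\hat c_l^2$, and
$$z_t=\frac1{S_t}\sum_{l\le t}\hat c_l\big[(I-P_l)A^Tu_l+\hat c_l\bar x_l\big].$$
4. Round $S_t^{-1/2}$ up to an integer power $\tau_t$ of $1+1/d$. Put $\hat x_t=\eta_{\tau_t}(z_t)$.
5. Choose a unit vector $v_{t+1}\perp V_t$ such that $\hat x_t\in V_{t+1}$.

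Return $X_0+\hat x_T$. If a division by zero occurs, return $X_0$.

### B. Error Analysis

*Theorem 3:* Let $d\ge d_0$, $m\ge(1+\varepsilon)d$, and $\sigma>0$. Let $X\in\mathcal X_r$ and $X_0\in\mathbb R^{n\times p}$ be fixed, with $\|X-X_0\|\le\Gamma^{30}\sigma$. Then the output of INNER$(X_0)$ satisfies (3) with probability at least $1-\exp(-d^{1/5})$.

*Proof:* We track the nonincreasing sequence
$$e_t=\sigma^2+\|x-P_tx\|^2.$$
We show that $z_t$ can be denoised like an observation of $x$ in white noise of variance $e_t/m$.

*Step 1: An exact Gaussian representation.* Let $B=[A\ \ w/\sigma]$ and $\theta=(x,\sigma)\in\mathbb R^{N+1}$. Then $B$ is standard Gaussian and $y=B\theta$. Embed $V_t$ in the first $N$ coordinates, and put
$$\theta_t=\theta-P_t\theta,\qquad W_t=V_t\oplus\operatorname{span}(\theta_t).$$
Thus $\|\theta_t\|^2=e_t$ and $BW_t=\operatorname{span}(u_0,\dots,u_t)$.

Since $\langle x,v_t\rangle^2=e_{t-1}-e_t$, the component of $v_t$ orthogonal to $W_{t-1}$ has length $(e_t/e_{t-1})^{1/2}>0$. Let $\omega_t$ be its direction, and let $\omega_0=\theta/\|\theta\|$.

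Condition on the reserved batches, and reveal
$$B\omega_0,\quad B^Tu_0,\quad B\omega_1,\quad B^Tu_1,\quad\ldots$$
in this order. Each query vector is determined by the earlier answers. By rotation invariance and induction, the compression of $B$ to the orthogonal complements of the queried vectors remains conditionally standard Gaussian. This has two consequences.

First, the component of $B\omega_t$ orthogonal to $u_0,\dots,u_{t-1}$ has a length $\beta_t$ that is chi distributed with $m_0-t$ degrees of freedom. We have $\|b_0\|=\beta_0\sqrt{e_0}$, and $\|b_t\|=\beta_t(e_t/e_{t-1})^{1/2}$ for $t\ge1$.

Second, the component of $B^Tu_t$ orthogonal to $W_t$ is conditionally standard Gaussian on $W_t^\perp$. Add a conditionally independent standard Gaussian vector on $W_t$, and drop the last coordinate. This produces independent $\mathcal N(0,I_N)$ vectors $g_0,\dots,g_T$ such that
$$(I-P_t)A^Tu_t=c_t(x-P_tx)+g_t-g_t',\qquad c_t=\frac{u_t^TB\theta_t}{e_t}. \tag{10}$$
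Here $\|g_t'\|$ is bounded by a chi variable with $t+1$ degrees of freedom.

For $t\ge1$ we have $\theta_t=\theta_{t-1}-\langle x,v_t\rangle v_t$ and $u_t\perp B\theta_{t-1}$. Hence $c_t=-\langle x,v_t\rangle\|b_t\|/e_t$, while $c_0=\|b_0\|/e_0$. Consequently
$$c_0^2=\frac{\beta_0^2}{e_0},\qquad c_t^2=\beta_t^2\Big(\frac1{e_t}-\frac1{e_{t-1}}\Big)\quad(t\ge1). \tag{11}$$

*Step 2: The estimated weights.* Batch $t$ is independent of $V_t$. Given $V_t$, it is a Gaussian linear regression with $t$ parameters, true coefficient vector $P_tx$, and independent noise of variance $e_t$.

Put $\xi=d^{1/4}/\sqrt m\le d^{-1/4}=\varepsilon^{50}$. Apply (G2), with deviation $d^{1/8}$, to the design matrices of these regressions and to the chi variables involved. Except with probability $CT\exp(-d^{1/4}/2)$, for all $t\le T$,
$$\|\bar x_t-P_tx\|\le C\xi\sqrt{e_t},\qquad\Big|\frac{\hat e_t}{e_t}-1\Big|+\Big|\frac{\beta_t^2}{m_0}-1\Big|\le C\xi,\qquad\|g_t'\|\le d^{1/4}.$$
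On this event,
$$|c_t|+|\hat c_t|\le C\sqrt{m/e_t},\qquad|\hat c_t-c_t|\le Cd^{1/4}/\sqrt{e_t}. \tag{12}$$

The nonnegative differences in (11) telescope, so $\sum_{l\le t}c_l^2=(1+O(\xi))m_0/e_t$. By (12), the vectors $(\hat c_l)_{l\le t}$ and $(c_l)_{l\le t}$ differ in norm by at most $C\sqrt T\,d^{1/4}/\sqrt{e_t}$. Therefore
$$S_t=(1+O(\varepsilon^3))\,m/e_t. \tag{13}$$

By (10), the $l$th bracket in the definition of $z_t$ equals $\hat c_lx+g_l$ plus the remainder
$$(c_l-\hat c_l)(x-P_lx)+\hat c_l(\bar x_l-P_lx)-g_l'.$$
This remainder has norm at most $Cd^{1/4}$. Let $G=[g_0,\dots,g_T]$ and
$$\alpha_t=\frac{(\hat c_0,\dots,\hat c_t,0,\dots,0)^T}{S_t\tau_t}.$$
Then $1-1/d\le\|\alpha_t\|\le1$, and the Cauchy–Schwarz inequality gives
$$\|z_t-x-\tau_tG\alpha_t\|\le C\tau_t\sqrt T\,d^{1/4}. \tag{14}$$

*Step 3: Uniform denoising.* Both $\alpha_t$ and $\tau_t$ depend on $G$, so we take a union bound over their possible values. Since $\sigma^2\le e_t\le2\Gamma^{60}\sigma^2$, (13) confines $\tau_t$ to a deterministic set of at most $Cd\varepsilon^{-2}$ grid points. Fix also a $1/d$-net of the unit sphere of $\mathbb R^{T+1}$ with at most $(3d)^{T+1}$ points.

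For a fixed net point $\alpha$, the vector $G\alpha$ is standard Gaussian. By (9) and (G1), for each grid point $\tau$,
$$\|\eta_\tau(x+\tau G\alpha)-x\|\le\tau\big[(1+C\varepsilon^3)\sqrt d+Ld^{1/4}\big] \tag{15}$$
except with probability $e^{-\sqrt d/2}$. Because $T\log(3d)=o(\sqrt d)$, (15) holds for all these pairs except with probability $e^{-\sqrt d/4}$. Also $\|G\|_{\rm op}\le3d$ except with probability $2e^{-d^2/2}$.

Each $\alpha_t$ is within $2/d$ of the net. Moreover, $L\sqrt T\,d^{1/4}\le C\varepsilon^{21}\sqrt d$. The Lipschitz property and (13)–(15) now give
$$\|\hat x_t-x\|^2\le\rho\,e_t\quad(0\le t\le T),\qquad\rho=(1+C\varepsilon^3)\frac dm.$$
The total failure probability is at most $\exp(-d^{1/5})$.

*Step 4: Contraction.* Since $\hat x_t\in V_{t+1}$, we have $e_{t+1}\le\sigma^2+\rho e_t$. Since $1-\rho\ge\varepsilon/3$,
$$\rho^Te_0\le2\sigma^2\exp\big(60\varepsilon^{-2}-\varepsilon^{-3}/3\big)\le\varepsilon^2\sigma^2.$$
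Using $d/(m-d)\le1/\varepsilon$, we conclude that
$$\|\hat x_T-x\|^2\le(1+\varepsilon^2)\frac{\rho\,\sigma^2}{1-\rho}\le(1+C\varepsilon^2)\frac{\sigma^2d}{m-d}.$$
This implies (3). ∎

## V. Reconstruction at Every Signal-to-Noise Ratio

Theorem 3 limits the initial error and requires a starting point that is independent of the data. We now remove both restrictions by repeatedly halving an error bound $\Delta$.

### A. Two Geometric Lemmas

The first lemma lets us compare candidate estimates by their residuals. For fixed $X\in\mathcal X_r$, define
$$\kappa=\inf_{X'\in\mathcal X_r,\ X'\ne X}\frac{\|A(X'-X)\|}{\sqrt m\,\|X'-X\|}.$$

*Lemma 4:* If $m\ge(1+\varepsilon)d$, then $\mathbb P\{\kappa<t\}\le t^{20}$ for $0<t\le1/\Gamma$. In particular, $\mathbb E\kappa^{-4}\le2\Gamma^4$.

The proof is in Appendix C.

For a matrix $M$, let $P$ and $Q$ project onto its leading $k$ left and right singular vectors, with ties broken by a fixed rule. Define
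$$\mathcal T_k(M)=\{H:(I-P)H(I-Q)=0\}.$$
For $k\le r$ this space has dimension at most $d$. Let $\Pi$ project onto the range of $A$, and let $\mathcal E$ be the event that
$$\|A\|_{\rm op}\le\Gamma\sqrt m,\qquad\|w\|\le2\sigma\sqrt m,\qquad\|\Pi w\|\le\Gamma\sigma,\qquad\kappa\ge1/\Gamma,$$
and that
$$\|AH\|\ge\sqrt m\,\|H\|/\Gamma\quad\text{for all }H\in\mathcal T_k(X),\ 0\le k\le r.$$
Since $\sqrt m-\sqrt d\ge\varepsilon\sqrt m/3$, Lemma 4 and (G2) give $\mathbb P(\mathcal E^c)\le2\Gamma^{-20}$.

Call $\Delta>0$ *critical* if $X$ has a singular value in $[\Gamma^{-10}\Delta,\Gamma^{10}\Delta]$. At every other scale, a Gauss–Newton step suffices. This is the content of the next lemma, proved in Appendix D.

*Lemma 5:* Assume $\mathcal E$. Let $\Delta\ge\Gamma^6\sigma$ be noncritical, and let $\|\hat X-X\|\le\Delta$. Then for some $k\le r$, the least squares estimate over $\mathcal T_k(\hat X)$ lies within $\Gamma^{-4}\Delta$ of $X$.

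### B. The Complete Algorithm

For each integer power $\Delta$ of two, draw an independent matrix $\Xi_\Delta$ with independent uniform entries in $[0,1)$. With $\mu=\Gamma^{20}\Delta$ and entrywise rounding, define
$$\mathcal R_\Delta(M)=\mu\big(\lfloor M/\mu+\Xi_\Delta\rfloor-\Xi_\Delta\big).$$

**TABLE II. The reconstruction algorithm**

1. Put $\hat X=0$. Let $\Delta$ be the least power of two that is at least $\Gamma\|y\|/\sqrt m+\Gamma^6\sigma$. If this quantity is zero, return $0$.
2. While $\Delta\ge\Gamma^6\sigma$, perform the following round.
   - For $k=0,\dots,r$, compute a least squares estimate over $\mathcal T_k(\hat X)$.
   - Add independent Gaussian noise to a copy of $y$ so that its noise level becomes $\Gamma^{-6}\Delta$. Run INNER$(\mathcal R_\Delta(\hat X))$ on this copy.
   - Truncate these $r+2$ candidates to rank $r$. Let $\hat X$ be the one with the smallest residual $\|y-A\hat X\|$, and halve $\Delta$.
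3. As a final round, return INNER$(\mathcal R_\Delta(\hat X))$, run on the original data.

When $\sigma=0$, the loop is continued until the desired accuracy is reached.

*Proof of Theorem 1:* Each round has polynomial cost because $N\le m^2$ and $T\le m$.

Let $\mathcal D$ be the set of critical powers of two that are at least $\Gamma^6\sigma$. If $\sigma>0$, add to it the largest power of two $\Delta_*<\Gamma^6\sigma$. This set is deterministic, and $|\mathcal D|\le Cr\log\Gamma\le\Gamma$ for every $X$ and $\sigma$.

Fix $\Delta\in\mathcal D$. The map $\mathcal R_\Delta$ is constant on the ball of radius $\Delta$ about $X$, unless an entry of $X/\mu+\Xi_\Delta$ lies within $\Gamma^{-20}$ of an integer. This exception has probability at most $2N\Gamma^{-20}$.

The matrix $\mathcal R_\Delta(X)$ is independent of the data and of the added noise. It lies within $\Gamma^{21}\Delta$ of $X$, which is at most $\Gamma^{27}$ times the noise level used at scale $\Delta$. Thus Theorem 3 applies, conditionally on $\Xi_\Delta$, to the run of INNER started at $\mathcal R_\Delta(X)$.

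Let $\mathcal G$ be the event that $\mathcal E$ holds and that, for every $\Delta\in\mathcal D$, the rounding is constant on the ball and this run succeeds. Then
$$\mathbb P(\mathcal G^c)\le2\Gamma^{-20}+\Gamma\big(2N\Gamma^{-20}+e^{-d^{1/5}}\big)\le\Gamma^{-18}. \tag{16}$$

We claim that on $\mathcal G$ the algorithm maintains $\|\hat X-X\|\le\Delta$. This holds initially, because $\kappa\ge1/\Gamma$ gives $\|X\|\le\Gamma(\|y\|/\sqrt m+2\sigma)$.

Suppose that it holds at the start of a round of the loop. If $\Delta$ is noncritical, Lemma 5 supplies a candidate within $\Gamma^{-4}\Delta$ of $X$. If $\Delta$ is critical, then $\mathcal R_\Delta(\hat X)=\mathcal R_\Delta(X)$. In that case INNER supplies a candidate with error at most $\sqrt{2/\varepsilon}\,\Gamma^{-6}\Delta\le\Gamma^{-4}\Delta$.

Truncation to rank $r$ at most doubles the error. The selected candidate therefore has residual at most $\sqrt m\,(2\Gamma^{-3}\Delta+2\sigma)$. Since $\kappa\ge1/\Gamma$, its error is at most
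$$\Gamma\,(2\Gamma^{-3}\Delta+4\sigma)\le\Delta/2.$$
This proves the claim.

The initial value of $\Delta$ is at most $2(\Gamma^2\|X\|+2\Gamma\sigma+\Gamma^6\sigma)$. For $\sigma=0$, this gives part 1. For $\sigma>0$, the loop ends at $\Delta_*\ge\Gamma^6\sigma/2$, which gives the stated number of rounds. The final run starts at $\mathcal R_{\Delta_*}(X)$ and therefore satisfies (3). ∎

### C. The Minimax MSE

*Proof of Theorem 2:* The lower bound is Proposition 1. For the upper bound, let $\hat X$ be the output of Table II and $\hat X_r$ its truncation to rank $r$. Accept $\hat X$ if
$$\|\hat X-\hat X_r\|\le\Gamma\sigma/\sqrt m\qquad\text{and}\qquad\|\Pi y-A\hat X_r\|\le\Gamma^2\sigma.$$
Otherwise, return the first matrix $X'$ in a fixed countable dense subset of $\mathcal X_r$ for which $\|\Pi y-AX'\|$ is within $\sigma$ of its infimum over $\mathcal X_r$. Call the resulting estimator $\tilde X$.

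On $\mathcal G$, (3) gives $\|\hat X-X\|\le2\sigma\sqrt{d/(\varepsilon m)}$, so the test is passed. For every outcome, the definition of $\kappa$ gives
$$\sqrt m\,\|\tilde X-X\|\le\Gamma\sigma+\frac{\Gamma^2\sigma+2\|\Pi w\|}{\kappa}.$$
We have $\mathbb E[\|\Pi w\|^4\mid A]\le3N^2\sigma^4$. Lemma 4 therefore yields $\mathbb E\|\tilde X-X\|^4\le C\Gamma^{12}\sigma^4/m^2$.

By (16) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C\Gamma^{-3}\sigma^2/m$ to the MSE. This is less than $(\varepsilon/2)\sigma^2d/(m-d)$, uniformly in $X$. Adding (3) completes the proof. ∎

## VI. Conclusion

For Gaussian measurements, $(1+o(1))\,r(n+p-r)$ equations suffice to reconstruct any fixed matrix of rank at most $r$ in polynomial time, with high probability. The same algorithm reaches the mean constrained CRB, which is also the asymptotic minimax MSE. Rank-deficient matrices, which force the infinite MSE of unbiased estimators in [1], thus do not raise the leading term of the minimax MSE once bias is allowed.

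The guarantee concerns a matrix chosen independently of the operator, and it does not give simultaneous recovery of all matrices. The exponent $1/200$ has not been optimized and $d_0$ is very large, so we make no claim about performance at practical sizes. The proof uses the rotation invariance of $A$ and does not cover matrix completion. We do not know whether $d+O(1)$ measurements suffice in polynomial time.

## Appendix A: Proof of Proposition 1

Let $H=(H_{11},H_{12},H_{21})\in[-R,R]^d$, where $H_{11}$ is $r\times r$. For large $t$, put
$$X(H)=\begin{bmatrix}tI_r+H_{11}&H_{12}\\H_{21}&H_{21}(tI_r+H_{11})^{-1}H_{12}\end{bmatrix}\in\mathcal X_r .$$
As $t\to\infty$, its Jacobian $\dot X(H)$ converges uniformly to the coordinate embedding $P$.

Give the coordinates of $H$ independent densities $R^{-1}\cos^2(\pi u/2R)$. Each has Fisher information $\pi^2/R^2$. An estimator of $X$ provides an estimator of $H$ with no larger error. The van Trees inequality [26], applied conditionally on $A$, gives
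$$\mathrm{MSE}^*\ge\mathbb E_A\operatorname{tr}\Big[\Big(\sigma^{-2}\,\mathbb E_H[\dot X^TA^TA\dot X]+\frac{\pi^2}{R^2}I_d\Big)^{-1}\Big].$$
Let $t\to\infty$ and then $R\to\infty$, using bounded and then monotone convergence. The limit is $\sigma^2\mathbb E\operatorname{tr}[(P^TA^TAP)^{-1}]$, interpreted as infinite when the matrix is singular. The mean of an inverse Wishart matrix gives the stated values.

Now let $\sigma=0$ and $m<d$. Fix $t$, $R$, $A$, and the internal randomness of the estimator. The analytic map $H\mapsto AX(H)$ is injective on the set of parameters that are recovered correctly. Outside a null set, this map has locally constant rank less than $d$. By the constant rank theorem and Fubini's theorem, the recovered set is null. Averaging over $A$ and the internal randomness shows that almost every $X(H)$ is recovered with probability zero. ∎

## Appendix B: Proof of Lemma 3

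*Lipschitz bound.* Put $F(u,v)=uK(u^2,v^2)$. The first factor in $K$ varies only where $|a-b|\le h_1$. If also $q(a,b)\ne0$, then $a,b\le8p$. Together with (8) and the symmetry of $q$, this shows that $F$ is $Cp/(hh_1)$-Lipschitz in each variable.

For a fixed spectrum $s$, the function
$$\phi_s(u)=u\chi(u^2)-2\sum_lF(u,s_l)$$
vanishes at zero and has Lipschitz constant at most $C\delta^{-9}$. Applying a real function that vanishes at zero to the singular values preserves its Lipschitz constant in the Frobenius norm [27].

Replacing $s$ by the spectrum $s'$ of another matrix $Y'$ changes the output by at most
$$C\sqrt n\,\frac p{hh_1}\sum_l|s_l-s_l'|\le C\delta^{-9}\|Y-Y'\|.$$
Here we used Mirsky's inequality $\|s-s'\|\le\|Y-Y'\|$. These two bounds prove the first assertion.

*Counting close singular values.* Cover $[0,3\sqrt p]$ by at most $4\delta^{-4}$ consecutive intervals of length $\ell=\sqrt{h_1}=\delta^4\sqrt p$. Let $M$ be the largest number of singular values of $Y$ in one interval.

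Fix an interval $I$, and let $I'$ be its $\ell$-neighborhood in $[0,\infty)$. Let $\nu$ be the number of singular values in $I'$. Let $\phi(u)$ be the length of $I'\cap[0,u]$, and apply $\phi$ to the singular values of $Y$. By (5), the divergence of this map is
$$\sum_i\Big[\phi'(s_i)+(p-n)\frac{\phi(s_i)}{s_i}\Big]+\sum_{i<l}\Big[\frac{\phi(s_i)-\phi(s_l)}{s_i-s_l}+\frac{\phi(s_i)+\phi(s_l)}{s_i+s_l}\Big].$$
All terms are nonnegative, and the sum is almost surely at least $\nu^2/2$. The map has norm at most $3\ell\sqrt n$. Hence (G3) gives
$$\mathbb E\nu^2\le6\ell\,n\sqrt p\le6\delta^4p^2.$$

Choose a $1/\ell$-Lipschitz function $\psi$ with $1_I\le\psi\le1_{I'}$ on $[0,\infty)$. The statistic $\sum_i\psi(s_i)$ has mean at most $\sqrt6\,\delta^2p$. By (G1), its variance is at most $n/\ell^2\le\delta^{-8}$. Bounding the largest squared deviation by the sum over all intervals, we obtain
$$\mathbb EM^2\le C(\delta^4p^2+\delta^{-12})\le C\delta^4p^2.$$

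*Comparison.* If $K(\lambda_i,\lambda_l)\ne K^0(\lambda_i,\lambda_l)$, then both eigenvalues lie in $(\lambda_*+h,8p]$ and $|s_i-s_l|\le\ell$. Thus at most $k_*$ coefficients differ, each by at most $CM/h$. Consequently
$$\|\eta(Y)-\eta^0(Y)\|^2\le Cp\,k_*M^2/h^2.$$
Now use $\mathbb E[k_*M^2]\le r\,\mathbb EM^2+n^3\,\mathbb P\{k_*>r\}$ and (7). The mean is at most $C\delta^2rp\le C\delta^2d$. ∎

## Appendix C: Proof of Lemma 4

Let $\mathcal S$ be the set of directions $H=(X'-X)/a$, where $X'\in\mathcal X_r$ and $a=\|X'-X\|>0$. We first show that, for $0<u\le1$, the set $\mathcal S$ contains a $u$-net with at most $(d^C/u)^{d+2}$ points.

Work in the singular bases of $X$. Write $X=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ contains the $k\le r$ singular values that are at least $2a$. The upper left block of $X'/a$ has an inverse of spectral norm at most one. Its Schur complement $M$ has rank at most $r-k$ and spectral norm at most $4$. We have
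$$H_{22}=M-\Sigma_2/a+H_{21}(I+a\Sigma_1^{-1}H_{11})^{-1}a\Sigma_1^{-1}H_{12}. \tag{17}$$

For fixed $k$, the matrices $a\Sigma_1^{-1}$ and $\Sigma_2/a$ are determined by their spectral norms. These two scalars lie in $[0,1/2]$ and $[0,2]$.

Take a basis of an $(r-k)$-dimensional space containing the columns of $M$, and choose its minor of largest absolute value. By Cramer's rule, $M=\Theta M_I$. Here $M_I$ consists of $r-k$ rows of $M$, the corresponding rows of $\Theta$ form an identity matrix, and the other entries of $\Theta$ lie in $[-1,1]$.

There are at most $4^d$ choices of $(k,I)$. Given this choice, $H$ is described by
$$k(n+p-k)+(r-k)(p-k)+(n-r)(r-k)+2=d+2$$
parameters in $[-4,4]$. The inverse in (17) has norm at most $2$. By the resolvent identity, $H$ is a $d^C$-Lipschitz function on the set of admissible parameters. Partitioning the parameter cube and choosing one admissible point in each occupied cell gives the net.

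Put $\ell=\log(1/t)\ge\varepsilon^{-2}$ and $u=t/(3d\ell)$. By (G2), $\|A\|_{\rm op}\le3d\ell\sqrt m$ except with probability at most $t^{21}$. If this bound holds and $\kappa<t$, some net point satisfies $\|AH\|\le2t\sqrt m$. For a fixed unit vector, that event has probability at most $(4t)^m$.

Since $m-d-2\ge\varepsilon m/3$, the logarithm of the union bound is at most
$$m\big(C\log d+\log\ell-\varepsilon\ell/3\big)\le-\varepsilon m\ell/6\le-21\ell.$$
Here we used $\varepsilon\ell\ge\sqrt\ell\ge d^{1/200}$. Thus $\mathbb P\{\kappa<t\}\le2t^{21}\le t^{20}$. Integrating this tail gives the moment bound. ∎

## Appendix D: Proof of Lemma 5

Let $k$ be the number of singular values of $X$ above $\Gamma^{10}\Delta$. Let $X_k$ and $\hat X_k$ be the truncations of $X$ and $\hat X$ to rank $k$. Since $\Delta$ is noncritical,
$$\|X-X_k\|\le\sqrt r\,\Gamma^{-10}\Delta.$$
This settles the case $k=0$.

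Suppose $k\ge1$. We have $\|\hat X-X_k\|\le2\Delta$, and hence $\|\hat X_k-X_k\|\le4\Delta$. Let $\hat P$ and $\hat Q$ be the projectors that define $\mathcal T_k(\hat X)$. Both $(I-\hat P)X_k$ and $X_k(I-\hat Q)$ then have norm at most $4\Delta$.

Use $X_k=X_kX_k^\dagger X_k$ and $\|X_k^\dagger\|_{\rm op}\le\Gamma^{-10}/\Delta$. The distance from $X$ to $\mathcal T_k(\hat X)$ satisfies
$$D:=\|(I-\hat P)X(I-\hat Q)\|\le(\sqrt r+16)\,\Gamma^{-10}\Delta.$$
The same bounds show that $\hat P$ and $\hat Q$ are within $4\Gamma^{-10}$, in spectral norm, of the singular projectors of $X_k$. The projectors onto $\mathcal T_k(\hat X)$ and $\mathcal T_k(X)$ therefore differ by at most $8\Gamma^{-10}$.

On $\mathcal E$, it follows that $\|AH\|\ge\sqrt m\,\|H\|/(2\Gamma)$ for all $H\in\mathcal T_k(\hat X)$. The least squares error is consequently at most
$$D+2\Gamma(\Gamma D+2\sigma)\le\Gamma^{-4}\Delta.\qquad∎$$
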